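# AN APPROXIMATION SCHEME FOR THE SMALLEST PARETO EIGENVALUE OF EVERY SYMMETRIC MATRIX ON MOST ORTHANTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Descent methods for the symmetric Pareto Eigenvalue Complementarity Problem (EiCP) are only guaranteed to find stationary points, and the smallest Pareto eigenvalue is NP-hard to approximate within a fixed additive error. This article shows that the difficulty is confined to a small fraction of the orthants. Let $A,B$ be any symmetric matrices with $\|A\|\le1$ and $I\preceq B\preceq\kappa I$. A randomized algorithm finds a point of a given orthant whose Rayleigh quotient exceeds the global minimum on that orthant by at most $\varepsilon$, in expectation and on average over the $2^n$ orthants. It uses $Cn^7$ arithmetic operations, where $C$ depends only on $\kappa/\varepsilon$ and is doubly exponential in a power of it. The same guarantee follows on the nonnegative orthant for every sign-invariant distribution of such pairs. The proof combines a count of approximate stationary points with a regularity theorem for random principal submatrices.

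**Key words:** *Pareto eigenvalue complementarity problem, sequential quadratic programming, global optimization, sign-invariant model*

**Mathematics Subject Classification:** *90C33, 90C26, 68Q25, 60B20*

## 1 Introduction

Let $A,B\in\mathbb R^{n\times n}$ be symmetric, with $B$ positive definite. The symmetric Pareto **EiCP** asks for $\lambda\in\mathbb R$ and $x\ne0$ with

$$x\ge0,\qquad (A-\lambda B)x\ge0,\qquad x^T(A-\lambda B)x=0. \tag{1.1}$$

Its solutions are the stationary points of $R(x)=x^TAx/x^TBx$ on the nonnegative orthant, and there can be exponentially many of them [19]. The smallest Pareto eigenvalue is the global minimum of $R$ there. Its sign decides whether $A$ is copositive, and computing it for $B=I$ is nonnegative principal component analysis.

Efficient local methods include spectral projected gradients [12], block active sets [7], partial linearization [11], and the sequential quadratic programming (SQP) method of Zhu, Lei and Xie [22]. Their convergence theorems do not say which eigenvalue is found. Yet on the large random matrices of [22, Table 2], all the methods that finish return essentially the same one. This suggests asking how little randomness is needed for descent to solve the *global* problem.

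Earlier answers concern particular ensembles. Montanari and Richard [15] found the limiting optimum for Gaussian matrices and approached it by message passing. Bandeira, Kunisky and Wein [4] showed that the natural semidefinite relaxation does not certify this value. Related minima have been estimated for random projections [20] and for matrices with independent entries [17]. In all these models the matrix itself is random.

Here the matrices are arbitrary, and only the directions of the $n$ inequalities are random. For $s\in\{\pm1\}^n$ put

$$K_s=\{x: s_ix_i\ge0\text{ for all }i\},\qquad \mu(s)=\min_{0\ne x\in K_s}R(x). \tag{1.2}$$

With $S=\operatorname{diag}(s)$, the number $\mu(s)$ is the smallest Pareto eigenvalue of $(SAS,SBS)$. This is the sign-invariant model in which Adler, Karp and Shamir [1], Adler and Megiddo [2], and Todd [21] analyzed pivoting methods.

The main result is Theorem 4.2. For **every** pair with $\|A\|\le1$ and $I\preceq B\preceq\kappa I$, a randomized algorithm computes a nonzero $\hat x(s)\in K_s$ such that

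$$2^{-n}\sum_s\mathbb E\,[R(\hat x(s))-\mu(s)]\le\varepsilon. \tag{1.3}$$

For fixed $\kappa$ and $\varepsilon$, it needs $O(n^7)$ arithmetic operations per orthant. To my knowledge, no such global guarantee was known in this model. The constant is very large, and the algorithm does not certify its answer.

Two facts drive the proof. First, the support of an approximate stationary point in a random orthant behaves like a uniformly random set, however the point was found. Second, after boundedly many indices are set aside, the least eigenvalue of a random principal submatrix is nearly constant, and the relevant Schur complements essentially depend on boundedly many further indices. The algorithm enumerates the variables set aside and treats the others by a modified form of the simple SQP step of [22].

Section 2 counts stationary points and describes the local method. Section 3 proves the regularity theorem, and Section 4 proves (1.3). Section 5 gives examples and shows that exceptional orthants must be allowed. The last section lists open questions.

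**Notation:** Norms are Euclidean or spectral unless marked otherwise. For $J\subset[n]=\{1,\dots,n\}$, the space $\mathbb R^J$ consists of the vectors vanishing outside $J$, and $x_J$ is the projection of $x$ onto it. Submatrices are written $A_{TJ}$ and $A_J=A_{JJ}$. Random subsets and sign vectors are uniformly distributed. Operations are counted in real arithmetic, with square roots, random bits and Gaussian samples at unit cost.

## 2 The Local Method on a Random Orthant

Through the proof of Theorem 4.1, assume

$$B=I,\qquad 0\preceq A\preceq I,\qquad 0<\varepsilon\le 1/20.$$

Let $\Lambda(J)$ be the least eigenvalue of $A_J$, with $\Lambda(\emptyset)=1$. The function $\Lambda$ takes values in $[0,1]$ and is nonincreasing under inclusion.

### 2.1 The supports of stationary points

The first result combines Seeger's description of Pareto eigenvectors by their supports [19] with the sign counting of [1, 2, 21].

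**Theorem 2.1.** *One can assign to each $s$ a set $J(s)$ and a unit vector $x(s)\in K_s\cap\mathbb R^{J(s)}$ such that*

$$R(x(s))=\mu(s)=\Lambda(J(s))$$

*and no set is assigned more than twice. Hence, for every family $\mathcal F$ of sets and a random $J\subset[n]$,*

$$\mathbb P\{J(s)\in\mathcal F\}\le2\,\mathbb P\{J\in\mathcal F\}. \tag{2.1}$$

*Proof.* Suppose first that $A_J$ and $A_{J\setminus i}$ have no common eigenvalue whenever $i\in J$ and $|J|\ge2$. Every eigenvector $x\in\mathbb R^J$ of $A_J$ then has $x_i\ne0$ for $i\in J$ and $(Ax)_i\ne0$ for $i\notin J$. Otherwise it would also be an eigenvector of $A_{J\setminus i}$ or $A_{J\cup i}$. In particular, all eigenvalues of $A_J$ are simple.

Let $x$ be a unit minimizer on $K_s$ and let $J$ be its support. It minimizes $R$ locally on $\mathbb R^J$, so it is an eigenvector for $\Lambda(J)$. Thus $J$ determines $x$ up to sign. The Karush–Kuhn–Tucker conditions give $s_i=\operatorname{sign}x_i$ on $J$ and $s_i=\operatorname{sign}(Ax)_i$ off $J$. So $J$ determines $s$ up to sign.

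The matrices just considered are dense. Indeed, each condition is the nonvanishing of a resultant, and it holds when $A_J$ is irreducible tridiagonal with last index $i$. Approximate a general $A$ by such matrices, and pass to a subsequence on which the map $s\mapsto J(s)$ is constant and all $x(s)$ converge. The assertions persist by continuity. □

An algorithm produces only approximate stationary points. A small random linear term allows these to be counted as well, with no assumption on conditioning.

Let $g\sim N(0,\rho^2I)$ be independent of $s$. Fix $V\subset[n]$, a symmetric matrix $M$, a vector $q\in\mathbb R^V$ and $\eta>0$. Call $J\subset V$ *admissible* if

$$\|M_Vy+q+g_V-w\|<\eta\quad\text{for some }y\in K_s\cap\mathbb R^J,\ \ w\in K_s\cap\mathbb R^{V\setminus J}. \tag{2.2}$$

This event depends only on $s_V$ and $g_V$.

**Theorem 2.2.** *For every family $\mathcal F$ of subsets of $V$ and a random $J\subset V$,*

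$$\mathbb P\{\text{some member of }\mathcal F\text{ is admissible}\}\le(1+\eta/\rho)^{|V|}\,\mathbb P\{J\in\mathcal F\}.$$

*Proof.* The argument uses the correspondence between chambers and flats given by nearest points, as in [14]. Fix $J$ and put $b=q+g_V$. Let $C$ have columns $c_i=-M_Ve_i$ for $i\in J$ and $c_i=e_i$ for $i\in V\setminus J$. Then $J$ is admissible exactly when $\|Cz-b\|<\eta$ for some $z\in K_s\cap\mathbb R^V$.

Suppose $C$ is invertible. For $H\subset V$, let $\Pi_H$ be the orthogonal projection onto $\operatorname{span}\{c_i:i\in H\}$. Almost surely, $c_i^T(\Pi_Hb-b)\ne0$ for all $H$ and all $i\notin H$.

Let $z$ minimize $\|Cz-b\|$ on $K_s\cap\mathbb R^V$, and let $H$ be its support. The optimality conditions give

$$Cz=\Pi_Hb,\qquad s_i=\operatorname{sign}z_i\ \ (i\in H),\qquad s_i=\operatorname{sign}c_i^T(\Pi_Hb-b)\ \ (i\in V\setminus H).$$

Thus $H$ determines $s_V$. The number of patterns $s_V$ for which $J$ is admissible is therefore at most the number of sets $H$ with $\|b-\Pi_Hb\|<\eta$.

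The vector $b-\Pi_Hb$ has $|V|-|H|$ independent Gaussian coordinates of variance $\rho^2$. Each lies in $(-\eta,\eta)$ with probability at most $\eta/\rho$. So the expected number of patterns is at most

$$\sum_{H\subset V}(\eta/\rho)^{|V|-|H|}=(1+\eta/\rho)^{|V|}.$$

If $C$ is singular, apply this bound to invertible matrices tending to $C$. Since the inequality in (2.2) is strict, Fatou's lemma gives the same bound. Finally, divide by $2^{|V|}$ and sum over $J\in\mathcal F$. □

### 2.2 The local algorithm

From now on take

$$\rho=\varepsilon^2/\sqrt n,\qquad \eta=\rho/n,\qquad \tau=\eta/(3\sqrt n).$$

The factor in Theorem 2.2 is then less than $3$. Markov's inequality gives

$$\mathbb P\{\|g\|>\varepsilon/2\}\le4\varepsilon^2. \tag{2.3}$$

Step 2 below is the simple subproblem of [22, (4.1)] with the identity matrix, except that a fixed multiplier $\lambda$ replaces the normalization constraint. It is therefore a gradient projection step. Step 3 is a standard negative curvature step.

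**LSQP$(\lambda,T,u)$: Local Algorithm**

1. **Initialization**

   (a) Take $\lambda\in[0,1]$, $T\subset[n]$, and $u\in K_s\cap\mathbb R^T$ with $\|u\|\le1$.

   (b) Put $M=A-\lambda I$, $f(x)=\frac12x^TMx+g^Tx$, and $x=u$.

2. **Iteration**

   Step 1. If $f(x)\le-1$, return $x$.

   Step 2. Minimize $\frac12\|d\|^2+\nabla f(x)^Td$ subject to $d_T=0$ and $x+d\in K_s$. If $\|d\|>\tau$, replace $x$ by $x+d$ and go to Step 1.

   Step 3. Put $J=\{i\notin T:|x_i|>\tau\}$. If $M_J+\varepsilon I$ is not positive semidefinite, find $v\in\mathbb R^J$ with $\|v\|=1$, $v^TMv<-\varepsilon$ and $\nabla f(x)^Tv\le0$. In that case replace $x$ by $x+\tau v$ and go to Step 1.

   Step 4. Return $u+x_J$.

Step 2 is solved coordinatewise, and Step 3 by symmetric Gaussian elimination. An iteration thus costs $O(n^3)$ operations.

**Lemma 2.3.** *If $\|g\|\le\varepsilon/2$, then LSQP returns some $\hat x\in K_s$ after $O(n^4\varepsilon^{-5})$ iterations, and one of the following holds.*

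(a) *$\hat x\neq0$ and $R(\hat x)\le\lambda+\varepsilon$.*

(b) *$\hat x=u+y$ with $y\in\mathbb R^J$, the set $J$ is admissible for $V=T^c$ and $q=A_{VT}u$, and*

$$\Lambda(J)\ge\lambda-\varepsilon,\qquad\|M_Jy+A_{JT}u\|\le\varepsilon.$$

*Proof.* All iterates lie in $K_s$. In Step 2 we have $\nabla f(x)^Td\le-\|d\|^2$. Since $\|M\|\le1$, a move there lowers $f$ by at least $\tau^2/2$. A move in Step 3 lowers it by at least $\varepsilon\tau^2/2$. As $f(u)\le1$, the iteration bound follows.

If the algorithm stops in Step 1, then $\hat x\neq0$ and

$$\hat x^TM\hat x\le2\|g\|\|\hat x\|-2\le\tfrac12\|g\|^2\|\hat x\|^2.$$

This gives (a).

Suppose it stops in Step 4. Put $y=x_J$ and $w=(\nabla f(x)+d)_V$. The optimality conditions of Step 2 give $w\in K_s$ and $w_i(x_i+d_i)=0$. For $i\in J$ we have $|x_i|>\tau\ge|d_i|$, so $w_J=0$. Moreover,

$$\|M_Vy+q+g_V-w\|=\|(M(\hat x-x)-d)_V\|\le\tau\sqrt n+\tau<\eta.$$

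Thus $J$ is admissible. Restricting this vector to $J$ gives $\|M_Jy+A_{JT}u\|\le\eta+\|g\|\le\varepsilon$. The test in Step 3 gives $\Lambda(J)\ge\lambda-\varepsilon$. □

**Corollary 2.4.** *Let $c\in[0,1-2\varepsilon]$, and suppose that $\mathbb P\{|\Lambda(J)-c|\ge\varepsilon\}\le\delta$ for a random $J\subset[n]$. With probability at least $1-5\delta-4\varepsilon^2$, the single run LSQP$(c+2\varepsilon,\emptyset,0)$ returns $\hat x\ne0$ with*

$$c-\varepsilon<\mu(s)\le R(\hat x)\le c+3\varepsilon.$$

*Proof.* By (2.1), the first inequality fails with probability at most $2\delta$. Alternative (b) requires an admissible set with $\Lambda(J)\ge c+\varepsilon$, which exists with probability at most $3\delta$. Now use (2.3) and Lemma 2.3. □

## 3 Regularity of Random Principal Submatrices

For a general matrix, $\Lambda(J)$ is not concentrated. This section shows that boundedly many indices are responsible.

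Two published inequalities for functions of independent fair bits are needed. The first is hypercontractivity [16, Chapter 9]. If a real function $\varphi$ has Fourier–Walsh coefficients $\hat\varphi(U)$, and $p\ge1$ is an integer, then

$$\sum_U3^{-|U|}\hat\varphi(U)^2\le\|\varphi\|_{L^{4/3}}^2,\qquad \|\varphi\|_{L^{2p}}^2\le(2p-1)^{\deg\varphi}\|\varphi\|_{L^2}^2. \tag{3.1}$$

The second is a consequence of the matrix Efron–Stein inequality [18, Theorem 4.2]. Let $X$ take values in the symmetric matrices, and let $\Delta_i$ be its change when bit $i$ is flipped. Then

$$\mathbb E\operatorname{tr}(X-\mathbb EX)^{2p}\le(4p)^p\,\mathbb E\operatorname{tr}\Big(\sum_i\Delta_i^2\Big)^p. \tag{3.2}$$

We also use an elementary identity. If $x\in\mathbb R^J$ is an eigenvector of $A_J$ for $\Lambda=\Lambda(J)$, then for every $L\subset[n]$,

$$(x-x_L)^T(A-\Lambda I)(x-x_L)=x_L^T(A-\Lambda I)x_L\le\|x_L\|^2. \tag{3.3}$$

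The Fourier argument in the next lemma is that of Kahn, Kalai and Linial [13] and Friedgut [10]. See [9] for its use with real-valued functions.

**Lemma 3.1.** *Let $J$ be a random subset of $W\subset[n]$. For $i\in W$ put $\operatorname{Inf}_i=\mathbb E[\Lambda(J\setminus i)-\Lambda(J\cup i)]$. Then $\sum_i\operatorname{Inf}_i\le4$. If $h\geq 1$ is an integer and $\operatorname{Inf}_i\le81^{-h}$ for all $i\in W$, then $\operatorname{Var}\Lambda(J)\le2/h$.*

*Proof.* Let $x$ be a unit eigenvector for $\Lambda(J)$, and let $i\in J$. Then

$$\Lambda(J\setminus i)-\Lambda(J)\le2x_i^2.$$

This is trivial if $x_i^2\ge1/2$, and follows from (3.3) otherwise. Hence

$$\sum_i\operatorname{Inf}_i=2\,\mathbb E\sum_{i\in J}[\Lambda(J\setminus i)-\Lambda(J)]\le4.$$

Put $\varphi_i(J)=\frac12[\Lambda(J\setminus i)-\Lambda(J\cup i)]\in[0,\frac12]$. Its Fourier coefficient at a set $U\not\ni i$ is $\pm\hat\Lambda(U\cup i)$, and its other coefficients vanish. So

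$$\sum_U|U|\hat\Lambda(U)^2=\sum_i\mathbb E\varphi_i^2\le\tfrac14\sum_i\operatorname{Inf}_i\le1.$$

The sets with $|U|>h$ therefore contribute at most $1/h$ to the variance. By (3.1), the other nonempty sets contribute at most

$$3^{h-1}\sum_i\|\varphi_i\|_{L^{4/3}}^2\le3^{h-1}\sum_i\operatorname{Inf}_i^{3/2}\le4\cdot3^{h-1}9^{-h}\le1/h.\qquad\square$$

Next consider the interaction between a fixed set $T$ of size $t\ge1$ and a random $J\subset T^c$. Let $P$ be the coordinate projection onto $\mathbb R^J$, and let $E$ have columns $e_i$, $i\in T$. Fix an integer $D\ge1$, and define

$$Y_a(J)=(AP)^aAE\quad(0\le a<D),$$

$$G_r(J)=E^T(AP)^rAE=A_{TJ}A_J^{r-1}A_{JT}\quad(1\le r\le D).$$

Let $Z_i(J)$ be the $t\times D$ matrix with columns $Y_a(J)^Te_i$, and put $\ell_i=\mathbb E\|Z_i(J)\|_F^2$. Since $\|Y_a\|\le1$,

$$\sum_iZ_iZ_i^T=\sum_aY_a^TY_a\preceq DI,\qquad\sum_i\ell_i\le Dt. \tag{3.4}$$

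For $L\subset T^c$, an *$L$-coupled pair* is a pair $J=H\cup F$, $J'=H\cup F'$, where $H\subset L$ and $F,F'\subset(T\cup L)^c$ are independent random subsets.

**Lemma 3.2.** *Let $0<\theta\le1$ and $p=2+\lceil\ln t\rceil$. Suppose $L\subset T^c$ contains every $i\notin T$ with $\ell_i>\theta$. Then an $L$-coupled pair satisfies*

$$\sum_{r=1}^D\mathbb E\|G_r(J)-G_r(J')\|\le8D^3(2p)^{D/2}\theta^{1/4}.$$

*Proof.* Put $W=(T\cup L)^c$. Fix $r$ and $i\in W$, and mark with a tilde the quantities obtained by flipping the membership of $i$ in $J$. Since $\tilde P-P=\pm e_ie_i^T$, telescoping gives

$$(A\tilde P)^aA-(AP)^aA=\pm\sum_{b=0}^{a-1}(A\tilde P)^{a-1-b}Ae_i\,e_i^T(AP)^bA. \tag{3.5}$$

All matrices of the form $(AP)^aA$ are symmetric contractions.

Multiply (3.5) by $e_i^T$ on the left and $E$ on the right. Each column of $\tilde Z_i$ is then seen to be a combination of the columns of $Z_i$ with coefficients in $[-1,1]$. Hence $\|\tilde Z_i\|\le D\|Z_i\|$.

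Now take $a=r$, and multiply (3.5) by $E^T$ and $E$. This gives

$$\Delta_i:=\tilde G_r-G_r=\pm\tilde Z_i\,\Pi\,Z_i^T,$$

where $\Pi$ is a partial permutation matrix. Thus $\Delta_i^2=\Delta_i^T\Delta_i\preceq D^2\|Z_i\|_F^2Z_iZ_i^T$. By (3.4),

$$\Big\|\sum_{i\in W}\Delta_i^2\Big\|\le D^3\max_{i\in W}\|Z_i\|_F^2.$$

The entries of $Z_i$ have degree less than $D$ in the bits of $J$. By (3.1) and Minkowski's inequality,

$$\mathbb E\|Z_i\|_F^{2p}\le(2p)^{(D-1)p}\ell_i^p.$$

Put $X=G_r-\mathbb E[G_r\mid H]$. Apply (3.2) conditionally on $H$, and use $\sum_{i\in W}\ell_i^p\le\theta^{p-1}Dt$. We obtain

$$\mathbb E\|X\|^{2p}\le(4p)^p\,t\,D^{3p}\,(2p)^{(D-1)p}\,\theta^{p-1}Dt.$$

Since $t^{1/p}\le e$ and $p\ge2$, it follows that $\mathbb E\|X\|\le4D^2(2p)^{D/2}\theta^{1/4}$. Finally, $G_r(J)-G_r(J')=X(J)-X(J')$. Sum over $r$. □

For $J\subset T^c$ with $\Lambda(J)>\lambda$, put $M=A-\lambda I$ and define the Schur complement

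$$Q_\lambda(J)=M_T-A_{TJ}M_J^{-1}A_{JT}.$$

For $u\in\mathbb R^T$ and $y\in\mathbb R^J$, it satisfies

$$(u+y)^TM(u+y)=u^TQ_\lambda(J)u+z^TM_J^{-1}z,\qquad z=M_Jy+A_{JT}u. \tag{3.6}$$

**Theorem 3.3.** *Let $\varepsilon=1/m$ with an integer $m\ge20$. There are $c\in[0,1]$ and nonempty sets $T_0\subseteq T_1\subseteq\dots\subseteq T_m\subseteq[n]$, with $|T_m|\le\exp(O(\varepsilon^{-8}))$, that have the following properties.*

(i) *A random $J\subset T_0^c$ satisfies $\mathbb P\{|\Lambda(J)-c|\ge\varepsilon\}\le\varepsilon^6$.*

(ii) *Let $k<m$, $T=T_k$ and $L_k=T_{k+1}\setminus T_k$. With probability at least $1-3\varepsilon^6$, an $L_k$-coupled pair satisfies*

$$\Lambda(J),\Lambda(J')>c-\varepsilon,\qquad\|Q_\lambda(J)-Q_\lambda(J')\|\le\varepsilon\quad\text{for all }0\le\lambda\le c-2\varepsilon. \tag{3.7}$$

*A randomized procedure finds such sets with probability at least $1-\varepsilon$, using $\exp(O(\varepsilon^{-8}))\,n^5$ operations.*

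*Proof.* The construction uses estimates of certain expectations. Assume for now that they have the stated accuracy.

(i) Put $h=2m^8$ and $\theta=81^{-h}$, and start with $T=\{1\}$. Estimate the influences for $W=T^c$ within $\theta/4$. If some estimate is at least $\theta/2$, move that index into $T$ and repeat.

Moving $i$ raises $\mathbb E\Lambda(J)$ by $\operatorname{Inf}_i/2\ge\theta/8$, so there are at most $8/\theta$ moves. At the end all influences are at most $\theta$. Call the resulting set $T_0$, and put $c=\mathbb E\Lambda(J)$ for a random $J\subset T_0^c$. Lemma 3.1 and Chebyshev's inequality give (i).

(ii) Put $D=\lceil\varepsilon^{-1}\ln(4\varepsilon^{-2})\rceil$. Given $T=T_k$, let $p_k=2+\lceil\ln|T_k|\rceil$, and define $\theta_k$ by

$$3^D\cdot8D^3(2p_k)^{D/2}\theta_k^{1/4}=\varepsilon^7/2.$$

Estimate each $\ell_i$ within $\theta_k/4$. Let $L_k$ consist of the indices outside $T_k$ whose estimates are at least $\theta_k/2$, and put $T_{k+1}=T_k\cup L_k$. Lemma 3.2 applies to $L_k$, and (3.4) gives $|L_k|\le4D|T_k|/\theta_k$.

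By (i) and monotonicity, both $\Lambda(J)$ and $\Lambda(J')$ exceed $c-\varepsilon$, except with probability $2\varepsilon^6$. In that case, for $0\le\lambda\le c-2\varepsilon$, the spectra of $M_J$ and $M_{J'}$ lie in $[\varepsilon,1]$. Therefore

$$\Big\|M_J^{-1}-\sum_{r<D}((1+\lambda)I-A_J)^r\Big\|\le\frac{(1-\varepsilon)^D}{\varepsilon}\le\frac\varepsilon4,$$

and likewise for $J'$. As a polynomial in $A_J$, the sum has coefficients of absolute value at most $3^D$. Hence, uniformly in $\lambda$,

$$\|Q_\lambda(J)-Q_\lambda(J')\|\le\frac\varepsilon2+3^D\sum_{r=1}^D\|G_r(J)-G_r(J')\|.$$

The last term has mean at most $\varepsilon^7/2$, so it exceeds $\varepsilon/2$ with probability at most $\varepsilon^6$. This proves (ii).

To bound the sizes, put $a_k=\ln|T_k|$. Then $a_0=O(\varepsilon^{-8})$ and $a_{k+1}\le a_k+O(D\ln(a_k+6))$. It follows that $a_m\le a_0+O(mD\sqrt{a_m+6})$, and so

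$$a_m=O(a_0+m^2D^2)=O(\varepsilon^{-8}).$$

It remains to obtain the estimates. At most $\exp(O(\varepsilon^{-8}))\,n$ means are needed, each of a variable in $[0,D]$ and to accuracy $\exp(-O(\varepsilon^{-8}))$. By Hoeffding's inequality, $\exp(O(\varepsilon^{-8}))\ln(2n)$ fresh samples per mean make all estimates accurate with probability at least $1-\varepsilon$. A sample costs $\exp(O(\varepsilon^{-8}))\,n^3$ operations, with least eigenvalues approximated by bisection. The procedure reports failure as soon as one of the size bounds above is exceeded, so the operation bound always holds. □

## 4 A Global SQP Algorithm for Symmetric Pareto EiCP

Keep $\varepsilon=1/m$. Let $\mathcal U_k$ be the set of points in the unit ball of $\mathbb R^{T_k}$ whose coordinates are integer multiples of $\varepsilon^2/(4|T_k|)$.

**GSQP: Global Algorithm**

1. **Initialization**

   (a) Compute $T_0,\dots,T_m$ by Theorem 3.3, and draw $g$ independently.

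   (b) If failure is reported or $\|g\|>\varepsilon/2$, return $s_1e_1$.

2. **Iteration**

   Step 1. Run LSQP$(\lambda,T_k,u)$ for all $0\le k<m$, all $\lambda\in\{0,\varepsilon,\dots,1\}$ and all $u\in\mathcal U_k\cap K_s$.

   Step 2. Among $s_1e_1$ and the nonzero outputs, return a vector $\hat x$ with the least value of $R$.

There are far too many vectors $u$ for a union bound. The proof shows instead that a successful $u$ can be chosen from the signs on $T_k$ alone. To do so it discards a layer $L_k$ on which the minimizer is small, a device familiar from Baker's approximation schemes [3].

**Theorem 4.1.** *Let $B=I$, $0\preceq A\preceq I$ and $\varepsilon=1/m\le1/20$. GSQP uses at most $\exp\exp(O(\varepsilon^{-8}))\,n^7$ operations. For a random $s$,*

$$\mathbb P\{R(\hat x)>\mu(s)+14\varepsilon\}\le5\varepsilon.$$

*In particular, $\mathbb E[R(\hat x)-\mu(s)]\le19\varepsilon$.*

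*Proof.* The operation bound follows from Lemma 2.3, Theorem 3.3 and the estimate $|\mathcal U_k|\le(1+8|T_k|\varepsilon^{-2})^{|T_k|}$.

Condition on sets $T_k$ satisfying Theorem 3.3. They were constructed independently of $s$ and $g$. Whenever the output of a run is discussed, assume that $\|g\|\le\varepsilon/2$.

**(i) The case $\mu(s)\ge c-10\varepsilon$.** If $c+2\varepsilon>1$, then $R(\hat x)\le1<c+2\varepsilon$. Otherwise, consider the run with $k=0$, $u=0$, and the least grid value $\lambda\ge c+2\varepsilon$.

Alternative (b) of Lemma 2.3 requires an admissible $J\subset T_0^c$ with $\Lambda(J)\ge c+\varepsilon$. By Theorems 2.2 and 3.3(i), such a set exists with probability at most $3\varepsilon^6$. Outside this event,

$$R(\hat x)\le\lambda+\varepsilon\le c+4\varepsilon\le\mu(s)+14\varepsilon.$$

**(ii) Reliable vectors.** Fix $k<m$ and a grid value $\lambda\le c-2\varepsilon$. Call $u\in\mathcal U_k$ *reliable for $(k,\lambda)$* if a random $J\subset T_k^c$ satisfies

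$$\Lambda(J)>c-\varepsilon\quad\text{and}\quad u^TQ_\lambda(J)u\le-3\varepsilon \tag{4.1}$$

with probability at least $1-\varepsilon^3$. This definition involves neither $s$ nor $g$. For each sign pattern on $T_k$ whose orthant contains a reliable vector, select one such vector.

Condition on a pattern of this kind. The selected $u$ is then fixed, while the signs on $T_k^c$ are still uniform. By Theorem 2.2, every set admissible for this run satisfies (4.1), except with probability $3\varepsilon^3$.

Outside that event, alternative (b) and (3.6) give

$$(u+y)^TM(u+y)\le-3\varepsilon+\varepsilon^2/\varepsilon<0.$$

So under either alternative the run returns a nonzero vector with $R\le\lambda+\varepsilon$.

There are at most $m^2$ pairs $(k,\lambda)$. Hence, except with probability $3\varepsilon$, the following holds for all of them:

$$\text{if }K_s\text{ contains a vector reliable for }(k,\lambda),\text{ then }R(\hat x)\le\lambda+\varepsilon. \tag{4.2}$$

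**(iii) Typical supports.** Put $W_k=T_{k+1}^c$. Call $F\subset W_k$ *typical* if, conditionally on $J\cap W_k=F$, an $L_k$-coupled pair satisfies (3.7) with probability at least $1-\varepsilon^3$.

By Markov's inequality, a random $F$ is atypical with probability at most $3\varepsilon^3$. By (2.1), the sets $J(s)\cap W_k$ are typical for all $k<m$, except with probability $2m\cdot3\varepsilon^3=6\varepsilon^2$.

**(iv) The case $\mu(s)<c-10\varepsilon$.** Suppose that all the sets $J(s)\cap W_k$ are typical. Let $x=x(s)$ be the minimizer from Theorem 2.1. Choose a grid value

$$\lambda\in[\mu(s)+7\varepsilon,\ \mu(s)+8\varepsilon).$$

Then $\lambda\le c-2\varepsilon$.

The $m$ layers $L_k$ are disjoint, so one of them has $\|x_{L_k}\|^2\le\varepsilon$. For this $k$ put $v=x_{T_k}$ and $F=J(s)\cap W_k$. Since $v+x_F=x-x_{L_k}$, equation (3.3) gives

$$(v+x_F)^TM(v+x_F)\le\varepsilon-7\varepsilon(1-\varepsilon)\le-5\varepsilon.$$

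Keep $s$ fixed, and draw fresh random sets $H\subset L_k$ and $F'\subset W_k$. As $F$ is typical, the sets $J=H\cup F$ and $J'=H\cup F'$ satisfy (3.7) with probability at least $1-\varepsilon^3$. On that event, since $x_F\in\mathbb R^J$, equations (3.6) and (3.7) give in turn

$$v^TQ_\lambda(J)v\le-5\varepsilon,\qquad v^TQ_\lambda(J')v\le-4\varepsilon.$$

Round the coordinates of $v$ toward zero to obtain $u\in\mathcal U_k\cap K_s$ with $\|u-v\|\le\varepsilon^2/4$. On the same event $\|Q_\lambda(J')\|\le2/\varepsilon$, and therefore

$$u^TQ_\lambda(J')u\le-3\varepsilon.$$

The set $J'$ is uniform in $T_k^c$, and $u$ does not depend on it. So $u$ is reliable for $(k,\lambda)$. By (4.2), $R(\hat x)\le\mu(s)+9\varepsilon$.

Including the failure of Theorem 3.3 and the event in (2.3), the exceptional probabilities sum to at most

$$\varepsilon+4\varepsilon^2+3\varepsilon^6+3\varepsilon+6\varepsilon^2\le5\varepsilon.$$

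The error never exceeds $1$, which gives the bound on its mean. □

The normalization of Section 2 can now be removed.

**Theorem 4.2.** *There is a randomized algorithm with the following property. It receives symmetric $A,B$ with $\|A\|\le1$ and $I\preceq B\preceq\kappa I$, the bound $\kappa$, a sign vector $s$, and $\varepsilon\in(0,1/2]$. It returns a nonzero $\hat x(s)\in K_s$ after at most*

$$\exp\exp\big(O((\kappa/\varepsilon)^{24})\big)\,n^7$$

*arithmetic operations. For every such $A$ and $B$, inequality (1.3) holds.*

*Proof.* Put $\gamma=\varepsilon/4$. For each of the at most $5/\gamma$ multiples $\lambda$ of $\gamma$ in $[-2,2]$, the matrix

$$A^{(\lambda)}=\frac12I+\frac{A-\lambda B}{6\kappa}$$

lies between $0$ and $I$. Apply Theorem 4.1 to it, with the accuracy chosen so that the mean error is at most $\gamma^3/(30\kappa)$. Return the output with the least value of $R$. The operation bound follows.

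By Markov's inequality and a union bound, all these errors are less than $\gamma/(6\kappa)$, except with probability $\gamma$. Suppose that they are.

Since $|R|\le1$, there is a grid value $\lambda\in[\mu(s)+\gamma,\mu(s)+2\gamma)$. As $B\succeq I$, the minimum of $x^T(A-\lambda B)x$ over the unit vectors of $K_s$ is at most $-\gamma$. The output $x$ for this $\lambda$ therefore satisfies $x^T(A-\lambda B)x<0$, and so $R(x)<\mu(s)+2\gamma$.

The error never exceeds $2$. Its mean is thus at most $2\gamma+2\gamma=\varepsilon$. □

**Corollary 4.3.** *Fix $\kappa\ge1$ and $\varepsilon,\delta\in(0,1/2]$, and consider symmetric pairs with $\|A\|\le1$ and $I\preceq B\preceq\kappa I$. Each of the following is achieved with $O(n^7)$ arithmetic operations.*

1. *For every pair, and for all but $\delta2^n$ sign vectors $s$, a nonzero $x\in K_s$ with $R(x)\le\mu(s)+\varepsilon$ is found with probability at least $1/2$.*
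2. *Suppose $(A,B)$ is random and has the same law as $(SAS,SBS)$ for every diagonal sign matrix $S$. Then a nonzero $x\ge0$ is found for which $R(x)$ exceeds the smallest Pareto eigenvalue by at most $\varepsilon$ in expectation.*

*Proof.* For the first assertion, use Theorem 4.2 with accuracy $\varepsilon\delta/2$ and apply Markov's inequality twice. For the second, draw a random $s$. The pair $(SAS,SBS)$ is independent of $s$. Apply Theorem 4.2 to this pair and $K_s$, and multiply the output by $S$. □

## 5 Examples and Limitations

### 5.1 When one run suffices

Local optimality alone does not give (1.3). For

$$A=\frac14\begin{bmatrix}1&1\\1&3\end{bmatrix},\qquad B=I,$$

half of the orthants contain a local minimizer of value $3/4$, although their minimum is $1/4$.

Enumeration is unnecessary when $\Lambda(J)$ is concentrated, because Corollary 2.4 then applies, with a cost polynomial in $1/\varepsilon$. For example, suppose $0\preceq A\preceq I$ is invariant under a transitive group of coordinate permutations, as a circulant matrix is. All influences are then equal, hence at most $4/n$. Lemma 3.1 gives $\operatorname{Var}\Lambda(J)=O(1/\ln n)$.

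The following comparison is only an illustration. The matrices of [22, Table 2] have random eigenvalues in $(1,1000)$. Model these as uniform, with Haar distributed eigenvectors. Then $A_J$ is a compression to a random subspace of dimension about $n/2$. Strong asymptotic freeness [8] and the free compression formula place its least eigenvalue near

$$1+999\max_{t>0}\Big(\frac1{2t}-\frac1{e^t-1}\Big)\approx115.2.$$

By Theorem 2.1, the smallest Pareto eigenvalue is then near the same number. The value reported in [22] for $n=2000$ is about $115.4$.

### 5.2 The worst orthant

The next statement is included for comparison. The idea of using nonnegativity to force nearly Boolean vectors comes from work on quantum proofs with nonnegative amplitudes [5].

**Proposition 5.1.** *There is $\varepsilon_0>0$ such that it is NP-hard to approximate the smallest Pareto eigenvalue of $(A,I)$ within $\varepsilon_0$, for rational symmetric $A$ with $\|A\|\le1$.*

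*Proof.* Let $3G$ be the adjacency matrix of a cubic graph on $N$ vertices, and put

$$\beta=\min_{z\in\{\pm1\}^N}z^TGz/N.$$

The maximum cut contains the fraction $(1-\beta)/2$ of the edges. So approximating $\beta$ within some absolute constant is NP-hard [6].

For $x=(x',x'')\in\mathbb R^{2N}$, put $a=x'+x''$ and $b=x'-x''$. Let $\bar a$ be the projection of $a$ onto the constant vectors. Define $A$ by

$$x^TAx=C\|a-\bar a\|^2+C(\|a\|^2-\|b\|^2)+b^TGb.$$

Taking $b=z/\sqrt N$ and $a=|b|$ shows that the smallest Pareto eigenvalue is at most $\beta\le1$.

At a unit minimizer $x\ge0$, we have $|b|\le a$ coordinatewise and $\|a\|^2+\|b\|^2=2$. Hence $b^TGb\ge-1$, and

$$\|a-\bar a\|^2\le2/C,\qquad\|a-|b|\|^2\le\|a\|^2-\|b\|^2\le2/C.$$

Thus $b$ is within $O(C^{-1/2})$ of $z/\sqrt N$ for a sign vector $z$, and the minimum is at least $\beta-O(C^{-1/2})$. Fix a large integer $C$ and rescale $A$, whose norm is $O(C)$. □

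## 6 Conclusions

For symmetric pairs with bounded $\|A\|$ and well-conditioned $B$, choosing the directions of the $n$ inequalities at random is enough to make global minimization of the Rayleigh quotient tractable to any fixed additive accuracy. No randomness or structure is required of the matrices. A bounded number of runs of a simple descent method suffices, and one run suffices when the least eigenvalue of a random principal submatrix is concentrated.

I do not know whether the dependence on $1/\varepsilon$ can be made polynomial, whether the dependence on $\kappa$ can be removed, or whether the exact minimizer can be found in polynomial time on most orthants.

## References

[1] I. Adler, R.M. Karp and R. Shamir, A simplex variant solving an $m\times d$ linear program in $O(\min(m^2,d^2))$ expected number of pivot steps, *J. Complexity* 3 (1987) 372–387.

[2] I. Adler and N. Megiddo, A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension, *J. ACM* 32 (1985) 871–895.

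[3] B.S. Baker, Approximation algorithms for NP-complete problems on planar graphs, *J. ACM* 41 (1994) 153–180.

[4] A.S. Bandeira, D. Kunisky and A.S. Wein, Average-case integrality gap for non-negative principal component analysis, arXiv:2012.02243.

[5] R. Bassirian, B. Fefferman and K. Marwaha, Quantum Merlin-Arthur and proofs without relative phase, in: *Proc. ITCS*, 2024.

[6] P. Berman and M. Karpinski, On some tighter inapproximability results, in: *Proc. ICALP*, 1999, pp. 200–209.

[7] C.P. Brás, A. Fischer, J.J. Júdice, K. Schönefeld and S. Seifert, A block active set algorithm with spectral choice line search for the symmetric eigenvalue complementarity problem, *Appl. Math. Comput.* 294 (2017) 36–48.

[8] B. Collins and C. Male, The strong asymptotic freeness of Haar and deterministic matrices, *Ann. Sci. Éc. Norm. Supér.* 47 (2014) 147–163.

[9] V. Feldman and J. Vondrák, Optimal bounds on approximation of submodular and XOS functions by juntas, *SIAM J. Comput.* 45 (2016) 1129–1170.

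[10] E. Friedgut, Boolean functions with low average sensitivity depend on few coordinates, *Combinatorica* 18 (1998) 27–35.

[11] M. Fukushima, J.J. Júdice, W. de Oliveira and V. Sessa, A sequential partial linearization algorithm for the symmetric eigenvalue complementarity problem, *Comput. Optim. Appl.* 77 (2020) 711–728.

[12] J.J. Júdice, M. Raydan, S.S. Rosa and S.A. Santos, On the solution of the symmetric eigenvalue complementarity problem by the spectral projected gradient algorithm, *Numer. Algorithms* 47 (2008) 391–407.

[13] J. Kahn, G. Kalai and N. Linial, The influence of variables on Boolean functions, in: *Proc. FOCS*, 1988, pp. 68–80.

[14] C.J. Klivans and E. Swartz, Projection volumes of hyperplane arrangements, *Discrete Comput. Geom.* 46 (2011) 417–426.

[15] A. Montanari and E. Richard, Non-negative principal component analysis: message passing algorithms and sharp asymptotics, *IEEE Trans. Inform. Theory* 62 (2016) 1458–1484.

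[16] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[17] S. Oymak and J.A. Tropp, Universality laws for randomized dimension reduction, with applications, arXiv:1511.09433.

[18] D. Paulin, L. Mackey and J.A. Tropp, Efron–Stein inequalities for random matrices, *Ann. Probab.* 44 (2016) 3431–3473.

[19] A. Seeger, Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions, *Linear Algebra Appl.* 292 (1999) 1–14.

[20] C. Thrampoulidis and B. Hassibi, Isotropically random orthogonal matrices: performance of LASSO and minimum conic singular values, arXiv:1503.07236.

[21] M.J. Todd, Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems, *Math. Program.* 35 (1986) 173–192.

[22] L. Zhu, Y. Lei and J. Xie, The sequential quadratic programming for symmetric Pareto eigenvalue complementarity problem, *Pac. J. Optim.* 19 (2023) 579–606.
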